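# Generalization Analysis for Controllability: Minimax Rates That Rise and Fall with the Number of Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

A controllable learner lets each user adjust a task requirement at test time. Existing generalization bounds for such learners hold the requirement fixed. We ask whether controllability itself generalizes: if a model can be steered to satisfy $n$ training users, can it be steered to satisfy a new one? For a $k$-dimensional requirement, we first prove a uniform bound $\widetilde O(\sqrt{k/n})$ for general controllable classes, with no dependence on the number of task targets. We then show that, for linear embedding-based and hypernetwork-based models with convex losses, the minimax excess risk is

$$\frac1{\sqrt n}+\min\Big\{\sqrt{\frac kn},\ \frac1{\sqrt k}\Big\}$$

up to a factor $n^{o(1)}$. Adding controls first makes learning harder, until the rate reaches $n^{-1/4}$ at $k=\sqrt n$. It then makes learning easier, and the rate returns to $n^{-1/2}$ at $k=n$. Uniform convergence cannot explain this recovery, since its rate stays at $n^{-1/4}$. The lower bound holds for the absolute loss and is built from Reed–Muller codes.

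## 1. Introduction

In controllable learning, a model receives a task requirement $z$ along with its input $x$, and its outputs on $c$ task targets respond to $z$ without retraining. An editable user profile in a recommender system is a typical example. Zhang et al. (2025) gave a framework that covers embedding-based and hypernetwork-based methods, and studied the risk of the predictor obtained from a given requirement.

A user, however, keeps changing the requirement until the output suits them. What that user experiences is the loss of the best behavior the model can reach, and different users reach it with different requirements. We call the expectation of this loss the *control risk*. Its analysis raises two difficulties. *First*, the minimization over $z$ couples the targets, so the loss no longer splits into $c$ separate problems. *Second*, every added control enlarges the set of behaviors that can be fitted to the training users. It is not clear that a model with many targets and many controls can be learned at all.

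We determine the answer for the linear versions of both methods. Up to factors $n^{o(1)}$, and in the worst case over the number of targets, it is as follows.

| Number of controls | Minimax excess risk | Uniform generalization gap |
|---|---|---|
| $k\le\sqrt n$ | $\sqrt{k/n}$ | $\sqrt{k/n}$ |
| $\sqrt n\le k\le n$ | $1/\sqrt k$ | $n^{-1/4}$ |
| $k\ge n$ | $1/\sqrt n$ | $n^{-1/4}$ |

The table rests on three results:

- A uniform bound for general controllable classes that is free of $c$ (Theorem 4.3).
- An algorithm, based on convex optimization, that competes with models having any number of controls (Theorem 5.2).
- A lower bound against every learner that outputs a model in the class with $k$ controls (Theorem 5.3).

## 2. Related Work

**Controllable and multi-objective learning.** We adopt the setting of Zhang et al. (2025), but our proofs do not use their theorems. Súkeník & Lampert (2024) and Wegel et al. (2025) give guarantees that hold for all trade-offs between objectives. There one trade-off applies to the whole population, whereas here each example chooses its own requirement. Cheng et al. (2026) assess the controllability of a given generative model.

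**Losses with an inner minimization.** Generalization bounds for coding schemes and dictionary learning (Maurer & Pontil, 2010; Gribonval et al., 2015) treat the squared Euclidean loss, and they grow with the dimension of the code. If targets are read as data points and users as tasks, the control risk is also a learning-to-learn objective (Baxter, 2000; Maurer et al., 2016) in which each data point has a freely chosen feature vector. We are not aware of earlier minimax rates for this problem, or of a rate that is non-monotone in the code dimension.

**Techniques.** Covering an inner optimization by a net is familiar from adversarial learning (Mustafa et al., 2022). Convexity in the Gram matrix underlies kernel and feature learning (Lanckriet et al., 2004; Srebro et al., 2004; Argyriou et al., 2008), and has been used in online meta-learning (Bullins et al., 2019; Denevi et al., 2019). Our algorithm combines it with matrix exponentiated gradient (Tsuda et al., 2005), a local-norm analysis (Hazan et al., 2012), and a shifted entropy similar to that of Ghai et al. (2020). Learning without uniform convergence in convex problems was shown by Shalev-Shwartz et al. (2010). Briët et al. (2017) related locally decodable codes to failures of uniform convergence. Our lower bound uses local decoding of Reed–Muller codes (see Yekhanin, 2012) and the linear relaxation of parity checks of Feldman et al. (2005).

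## 3. Preliminaries

Let $D=\{(x_i,y_i)\}_{i\le n}$ be an i.i.d. sample, with $n\ge3$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The letter $C$ denotes absolute constants.

### 3.1. Controllable Learning

A requirement is a point $z$ in the unit ball of $\mathbb R^k$, and we call $k$ the *number of controls*. A model is a map $f=(f_1,\dots,f_c)$, where $f_j^z(x)\in\mathbb R$ is the output on target $j$. The class is $\mathcal F=\mathcal F^{(1)}\times\dots\times\mathcal F^{(c)}$, so each target has its own parameters.

### 3.2. Related Evaluation Metrics

We use the surrogate weighted Hamming loss, with the weights absorbed into the per-target losses $\ell_j$. The **control loss** is

$$L(f;x,y)=\min_{\|z\|\le1}\ \frac1c\sum_{j=1}^c\ell_j\big(f_j^z(x),y_j\big).$$

The control risk $R(f)$ is its expectation, and $\widehat R_D(f)$ is its average over $D$.

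### 3.3. Related Complexity Measures

The worst-case Rademacher complexity of a real-valued class $\mathcal H$ is

$$\widetilde{\mathfrak R}_N(\mathcal H)=\sup_{\omega_1,\dots,\omega_N}\mathbb E_\epsilon\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^N\epsilon_ih(\omega_i),$$

where the $\epsilon_i$ are independent uniform signs. Covering numbers and the fat-shattering dimension are recalled in Appendix A.2.

## 4. General Bounds for the Control Risk

We state the assumptions and then the general bound. Proofs not given in the main text are in the appendix.

**Assumption 4.1.** Each $\ell_j(\cdot,y)$ is 1-Lipschitz on $\mathbb R$, and $|\ell_j(0,y)|\le A$.

**Assumption 4.2.** Each function $(x,z)\mapsto f_j^z(x)$ in $\mathcal F^{(j)}$ is bounded by $A$ and is $A$-Lipschitz in $z$. Moreover, $\widetilde{\mathfrak R}_N(\mathcal F^{(j)})\le A/\sqrt N$ for all $N$.

Assumption 4.2 concerns one target at a time. It holds, for example, for ReLU networks with Frobenius-bounded layers applied to the concatenation of a bounded $x$ with $z$ (Golowich et al., 2018).

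**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\big|R(f)-\widehat R_D(f)\big|\le CA\sqrt{\frac kn}\,\ln^{5/2}n+CA\sqrt{\frac{\ln(2/\delta)}n}.$$

*The first term also bounds the expectation of the left side.*

*Remark* 4.4. For the linear models below, vector contraction (Maurer, 2016) gives $O(\sqrt{ck/n})$. An $\ell_\infty$ contraction inequality such as Lemma 4.4 of Zhang et al. (2025), applied to a net of requirements, gives $\widetilde O(k/\sqrt n)$, because its logarithmic factor becomes of order $k$. Corollary 5.5 shows that the exponent $1/2$ of $k$ cannot be lowered.

## 5. Minimax Rates for Typical Controllable Learning Methods

Let $x\in\mathbb R^d$ with $\|x\|\le1$. We study the class $\mathcal F_k$ of models

$$f_j^z(x)=\langle w_j,x\rangle+\langle U_jz,\varphi(x)\rangle,\qquad\|w_j\|\le1,\quad\|U_j\|_F\le1.$$

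There are two choices of $\varphi$:

- **Embedding-based methods** have $\varphi(x)=1$. Each target is a linear function of the concatenation of $x$ and $z$.
- **Hypernetwork-based methods** have $\varphi(x)=x$. The requirement generates the weight vector $w_j+U_jz$.

Every result in this section holds for each choice. The losses $\ell_j(\cdot,y)$ are convex and satisfy Assumption 4.1 with $A=2$. Assumption 4.2 holds with $A=2$.

Define the minimax excess risk

$$\mathcal E(n,k)=\sup_{c,\,d,\,\ell}\ \inf_{\hat f}\ \sup_P\ \Big(\mathbb E\,R(\hat f)-\inf_{f\in\mathcal F_k}R(f)\Big),$$

where $P$ is the data distribution and $\hat f$ ranges over possibly randomized learners with values in $\mathcal F_k$. The learner must therefore deliver an interface with the prescribed number of controls.

### 5.1. An Upper Bound That Improves with More Controls

Stack the matrices $U_j$ into $U$. Put $W=(w_j)_j$ and $K=UU^\top/c$. Then $K$ belongs to

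$$\mathcal K=\{K\succeq0:\ \operatorname{tr}K_{jj}\le1/c\text{ for all }j\},$$

where $K_{jj}$ is the $j$-th diagonal block. Conversely, every $K\in\mathcal K$ of rank at most $k$ comes from a model in $\mathcal F_k$.

**Lemma 5.1.** *The control loss depends on the model only through $(W,K)$, and it is jointly convex in $(W,K)$. Keeping only the $k$ largest eigenvalues of $K\in\mathcal K$ gives a matrix in $\mathcal K$, and changes the control loss of every example by at most $1/\sqrt{k+1}$.*

**Theorem 5.2.** *There is a learner with values in $\mathcal F_k$ such that*

$$\mathbb E\,R(\hat f)\le\inf_{k'\ge1}\ \inf_{f\in\mathcal F_{k'}}R(f)+3\sqrt{\frac{\ln(1+n)}n}+\frac1{\sqrt{k+1}}.$$

*It makes one pass over the data, solves only convex programs, and ends with one eigendecomposition.*

The loss is not Lipschitz in $K$, because it contains a square root. Smoothing it and applying Euclidean gradient descent gives only $n^{-1/4}$. The matrix entropy cancels this singularity.

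### 5.2. A Lower Bound for All Learners

Write

$$r(n,k)=\frac1{\sqrt n}+\min\Big\{\sqrt{\frac kn},\frac1{\sqrt k}\Big\},\qquad\Delta_n=\exp\big(\sqrt{\ln n\,\ln\ln n}\big)=n^{o(1)}.$$

**Theorem 5.3.** *For all $n\ge3$ and $k\ge1$, we have $\mathcal E(n,k)\ge\Delta_n^{-C}\,r(n,k)$. This holds already for $d=1$ and the absolute loss $\ell_j(t,y)=|t-y|$.*

### 5.3. Consequences

**Corollary 5.4.** $\ \Delta_n^{-C}\,r(n,k)\le\mathcal E(n,k)\le C\,r(n,k)\ln^{5/2}n$.

*Proof.* For $k\le\sqrt n$, apply Theorem 4.3 to empirical risk minimization. For larger $k$, use Theorem 5.2. The lower bound is Theorem 5.3. ∎

Let $\mathcal G(n,k)$ be the supremum of $\mathbb E\sup_{f\in\mathcal F_k}|R(f)-\widehat R_D(f)|$ over $c$, $d$, $\ell$ and $P$.

**Corollary 5.5.** $\ \mathcal G(n,k)=n^{\pm o(1)}\min\{\sqrt{k/n},\,n^{-1/4}\}$.

*Proof.* Let $k'=\min\{k,\lceil\sqrt n\rceil\}$. Padding with zeros embeds $\mathcal F_{k'}$ in $\mathcal F_k$, so $\mathcal G(n,k)\ge\mathcal G(n,k')\ge\mathcal E(n,k')/2$. If $k>k'$, Lemma 5.1 gives $\mathcal G(n,k)\le\mathcal G(n,k')+2/\sqrt{k'}$. Now apply Theorems 4.3 and 5.3 at $k'$. ∎

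*Remark* 5.6. The sample complexity for excess risk $\varepsilon$ drops sharply near $k=\varepsilon^{-2}$. For any fixed $a>0$ and $k\le\varepsilon^{-2+a}$, it is $k\,\varepsilon^{-2\pm o(1)}$, which approaches $\varepsilon^{-4}$. For $k\ge4\varepsilon^{-2}$, it is $O(\varepsilon^{-2}\ln(1/\varepsilon))$.

## 6. Discussion

The non-monotone rate comes from the rank constraint. A learner that is unsure between several models can average their Gram matrices, and by convexity it then does at least as well as their average. Averaging raises the rank, so it uses up controls. When controls are plentiful, the learner can hedge in this way at little cost. When they are scarce, it must decide between the models, and the lower bound shows that this can require nearly $k/\varepsilon^2$ separate binary decisions.

The results have limits. The upper and lower bounds differ by a subpolynomial factor. The hard instances use exponentially many targets, and we have not tried to minimize their number. The lower bound concerns learners that respect both the number of controls and the norm constraints. The recovery at large $k$ is proved only for linear models with convex losses.

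## 7. Conclusion

Controllability generalizes at a rate that does not depend on the number of task targets. For linear embedding-based and hypernetwork-based models, the minimax rate is worst at about $\sqrt n$ controls and is nearly parametric at both extremes. Whether nonlinear control functions show the same recovery remains open.

# A. Appendix

## A.1. Appendix Outline

- Appendix A.3 proves the general bound (Theorem 4.3).
- Appendices B.1 and B.2 prove the convex representation and analyze the algorithm (Lemma 5.1 and Theorem 5.2).
- Appendix B.3 proves the lower bound (Theorem 5.3), using a lemma proved in Appendix B.4.

## A.2. Preliminaries

For a class $\mathcal H$ on a finite set, $\mathcal N_\infty(t,\mathcal H)$ is its covering number at radius $t$ in the supremum norm. The dimension $\operatorname{fat}_t(\mathcal H)$ is the largest $v$ for which there are points $\omega_i$ and levels $s_i$, $i\le v$, such that every sign pattern $\epsilon$ has an $h\in\mathcal H$ with $\epsilon_i(h(\omega_i)-s_i)\ge t$ for all $i$.

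**Lemma A.1** (Rudelson & Vershynin, 2006, Theorem 4.4). *Let $\mathcal H$ be bounded by 1 on $N$ points. For $0<t<1/2$ and $0<\theta<1$,*

$$\ln\mathcal N_\infty(t,\mathcal H)\le C\operatorname{fat}_{\theta t/C}(\mathcal H)\,\ln\frac N{\theta t}\,\ln^\theta(2N).$$

**Lemma A.2** (Dudley's bound; see Srebro et al., 2010). *If $\mathcal H$ is bounded by 1 on $n$ points, then for every $t_0\in(0,1)$ its empirical Rademacher complexity is at most*

$$Ct_0+\frac C{\sqrt n}\int_{t_0}^1\sqrt{\ln\mathcal N_\infty(t,\mathcal H)}\,dt.$$

## A.3. Proof of Theorem 4.3

**Proof Sketch:** Before the minimization, the loss is an average over targets, so its complexity is free of $c$. A cover in the supremum norm survives the minimization.

Rescale so that $A=1/2$. We may assume $k\le n$, since the bound is trivial otherwise. Let $\mathcal H$ consist of the functions

$$(x,y,z)\mapsto\frac1c\sum_j\ell_j(f_j^z(x),y_j).$$

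They are bounded by 1. Subadditivity of the supremum and scalar contraction give $\widetilde{\mathfrak R}_N(\mathcal H)\le1/\sqrt N$. A set shattered at scale $t$ has Rademacher complexity at least $t$, so $\operatorname{fat}_t(\mathcal H)\le t^{-2}$.

Let $Z_0$ be an $n^{-1/2}$-net of the unit ball with $|Z_0|\le(3\sqrt n)^k$. Restricting $z$ to $Z_0$ changes each control loss by at most $n^{-1/2}$. The set $D\times Z_0$ has $N$ points, where $\ln N\le Ck\ln n$. Lemma A.1 with $\theta=1/\ln\ln(16N)$ gives

$$\ln\mathcal N_\infty(t,\mathcal H)\le Ck\,t^{-2}\ln^3n\qquad(n^{-1/2}\le t\le1).$$

Taking minima over $Z_0$ turns this cover into a cover of the restricted control losses on $D$, with the same radius. By Lemma A.2, their Rademacher complexity is at most $C\sqrt{k/n}\,\ln^{5/2}n$. Symmetrization and McDiarmid's inequality, applied to each sign of the deviation, give the tail bound. Integrating it gives the bound in expectation. ∎

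# B. Minimax Rates for Typical Controllable Learning Methods

## B.1. Proof of Lemma 5.1

By convex duality, $\ell_j(t,y_j)=\max_{|\alpha_j|\le1}\{\alpha_jt-\ell_j^*(\alpha_j,y_j)\}$. Exchange the minimum over $z$ with the maximum over $\alpha$ by the minimax theorem. With $a=\alpha\otimes\varphi(x)/\sqrt c$, so that $\|a\|\le1$, the control loss becomes

$$L(W,K)=\max_{\alpha\in[-1,1]^c}\Big\{\frac1c\sum_j\big(\alpha_j\langle w_j,x\rangle-\ell_j^*(\alpha_j,y_j)\big)-\sqrt{a^\top Ka}\Big\}.\tag{1}$$

Use (1) to define $L$ for every $K\succeq0$. It is a maximum of jointly convex functions, it is nonincreasing in $K$, and

$$L(W,K)\le L(W,K+\delta I)+\sqrt\delta.\tag{2}$$

Let $K_k$ be the truncation of $K\in\mathcal K$. Since $\operatorname{tr}K\le1$, we have $K_k\preceq K\preceq K_k+I/(k+1)$. Hence $K_k\in\mathcal K$. Monotonicity and (2) give $L(W,K)\le L(W,K_k)\le L(W,K)+1/\sqrt{k+1}$. ∎

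## B.2. Proof of Theorem 5.2

**Proof Sketch:** We run mirror descent on $X=K+\delta I$. The shift removes the dimension from the initial divergence. The local norm of the gradient is bounded even where the gradient is large.

Set $\delta=\ln(1+n)/n$ and $\eta=2\sqrt\delta$. Define

$$\mathcal B(X,Y)=\operatorname{tr}(X\ln X-X\ln Y-X+Y).$$

Start from $W_1=0$ and $X_1=\delta I$. Let $L_t$ be the function (1) for example $t$. Take a maximizer $\alpha_t$ at $(W_t,X_t)$, with corresponding vector $a_t$, and put

$$G_t=\frac{a_ta_t^\top}{2\sqrt{a_t^\top X_ta_t}}\qquad(G_t=0\text{ if }a_t=0).$$

Update each $w_j$ by projected gradient descent with gradient $\alpha_{t,j}x_t$ and step $n^{-1/2}$. Put $Y_t=\exp(\ln X_t+\eta G_t)$, and let $X_{t+1}$ minimize $\mathcal B(\cdot,Y_t)$ over $\delta I+\mathcal K$.

Fix a comparator $(W^*,K^*)$ and let $X^*=K^*+\delta I$. Concavity of the square root gives

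$$L_t(W_t,X_t)-L_t(W^*,X^*)\le\frac1c\sum_j\alpha_{t,j}\langle w_{t,j}-w_j^*,x_t\rangle+\langle G_t,X^*-X_t\rangle.$$

The first term sums over $t$ to at most $\sqrt n$, by the regret bound of gradient descent. For the second, the three-point identity and the Pythagorean inequality for Bregman projections give

$$\eta\langle G_t,X^*-X_t\rangle\le\mathcal B(X^*,X_t)-\mathcal B(X^*,X_{t+1})+\mathcal B(X_t,Y_t).$$

Since $X_t\succeq\delta I$, we have $\eta\|G_t\|\le1$. By the Golden–Thompson inequality,

$$\mathcal B(X_t,Y_t)\le\operatorname{tr}\big(X_t(e^{\eta G_t}-I-\eta G_t)\big)\le\eta^2\operatorname{tr}(X_tG_t^2)=\frac{\eta^2\|a_t\|^2}4\le\delta.$$

If $\lambda_i$ are the eigenvalues of $K^*$, then

$$\mathcal B(X^*,X_1)=\sum_i\Big((\lambda_i+\delta)\ln\big(1+\tfrac{\lambda_i}\delta\big)-\lambda_i\Big)\le\sum_i\lambda_i\ln\big(1+\tfrac{\lambda_i}\delta\big)\le\ln(1+n)=n\delta.$$

The average regret is therefore at most $n^{-1/2}+\sqrt\delta\le2\sqrt\delta$.

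Let $(\bar W,\bar K+\delta I)$ be the average iterate. Example $t$ is independent of $(W_t,X_t)$. Taking expectations and using convexity, monotonicity and (2), we get

$$\mathbb ER(\bar W,\bar K)\le R(W^*,K^*)+3\sqrt\delta.$$

Truncate $\bar K$ by Lemma 5.1 and factor it. ∎

## B.3. Proof of Theorem 5.3

**Proof Sketch:** A good model stores many codewords in one block of targets. A user is rewarded for loading a specified codeword into the requirement. The other targets move that word and check one of its message bits. Further users force the model to spend all its controls on these checks. The learner then cannot earn the full reward without knowing most message bits, and each example reveals only one.

**Step 1: Reductions.** First take $c=d=1$, $x=1$ and $y=\pm2$. The control loss is $2-\operatorname{sign}(y)w_1-\|U_1\|$. The two-point argument with label bias of order $n^{-1/2}$ gives $\mathcal E(n,k)\ge1/(C\sqrt n)$.

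Let $q$ be the least power of two with $q\ge\Delta_n$. By the bound just proved, we may assume that $n$ is large and $q^9\le k\le n$. Put $\Gamma=\ln n$. Every fixed power of $\Gamma$ is $o(q)$, and $e^{-\Gamma^2/2}=n^{-\omega(1)}$.

It suffices to treat the following *interval problem*. A model is a family of rows $u_j\in\mathbb R^k$ with $\|u_j\|\le1$. A label is a family of closed intervals $Y_j\subseteq[-1,1]$. The loss is an average of $\operatorname{dist}(\langle u_j,z\rangle,Y_j)$ with fixed rational weights.

To realize it with the absolute loss, let $x$ be an independent uniform sign. The two choices of $\varphi$ then have the same reachable outputs. The risk is convex and even in $W$, so we may take $W=0$.

Next, replace each target by a number of copies proportional to its weight, $c$ in total. Label each copy by an independent uniformly random endpoint of its interval. The expected absolute loss of a copy is its distance to $Y_j$ plus $|Y_j|/2$. For any fixed model and intervals, symmetrization and contraction show that exchanging this expectation with $\min_z$ costs at most $2/\sqrt c$. After the exchange, averaging the rows over the copies of a target cannot increase the loss. Since $c$ can be arbitrarily large, a lower bound for the interval problem transfers.

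From now on we multiply requirements, labels and losses by $\sqrt k$, so that $\|z\|\le\sqrt k$. Unbounded intervals are understood to be cut at $\pm\sqrt k$, which changes no distance.

**Step 2: The code.** Choose $m=q^r$ with $q^{-6}k<m\le q^{-5}k$. Let $\Omega=\mathbb F_q^r$, identified additively with $\mathbb F_2^h$, where $h=\log_2m$. Fix a generator $\omega$ of $\mathbb F_q^*$. The set $\Omega\setminus\{0\}$ splits into punctured lines $P=\mathbb F_q^*x_P$. There are $(m-1)/(q-1)\ge m/q$ of them, and the points of each sum to zero. Below, $x$ denotes a point of $\Omega$.

Let $\mathcal I=S^r$, where $S\subset\mathbb F_q$ has $\lfloor q/(2r)\rfloor$ elements. Since $r\le\sqrt{\ln n/\ln\ln n}$, we have $|\mathcal I|\ge m/(4r)^r\ge m/q$. For each message $\beta\in\{\pm1\}^{\mathcal I}$ there is a word $C_\beta\in\{\pm1\}^\Omega$ with

$$\prod_{x\in P}C_\beta(i+x)=\beta(i)\qquad\text{for all }i\in\mathcal I\text{ and all }P.\tag{3}$$

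Indeed, interpolate the $0/1$ version of $\beta$ by a polynomial $F$ with individual degrees below $|S|$. Its total degree is at most $q-2$, so it sums to zero on every affine line. Take $C_\beta=(-1)^{\psi(F)}$, where $\psi:\mathbb F_q\to\mathbb F_2$ is additive and $\psi(1)=1$.

The hidden instance consists of independent uniform messages $\beta_t$ and masks $\rho_t\in\{\pm1\}^\Omega$, for $t\in[T]$. The integer $T\in[k,n^2]$ is chosen in Step 5. The entrywise products $b_t=\rho_tC_{\beta_t}$ are independent and uniform on $\{\pm1\}^\Omega$.

**Step 3: Targets and users.** Split $z$ into registers $z^0,z^1,\dots,z^{2h},p\in\mathbb R^\Omega$ and some unused coordinates. Write $w=z^{2h}$, and let $z^{\rm out}$ collect all coordinates outside $z^0$.

For $l\le h$, let $X_l$ act on $\mathbb R^\Omega$ by translation by the $l$-th basis vector of $\mathbb F_2^h$. Let $X_{h+l}$ be multiplication by $(-1)^{x_l}$.

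A *query* is drawn as follows.

1. Choose $t\in[T]$, $i\in\mathcal I$ and an additive character $\chi$ of $\Omega$, independently and uniformly.
2. Let $g_l\in\{I,X_l\}$ be given by the bits of $i$ and $\chi$, so that $(g_{2h}\cdots g_1v)(x)=\chi(x)v(i+x)$.
3. Independently for each line $P$, choose a uniform sign $\pi_P$, and uniform signs $(\tau_x)_{x\in P}$ subject to $\prod_{x\in P}\tau_x=\beta_t(i)\prod_{x\in P}\rho_t(i+x)$.

A *blind query* is the same, except that $\beta_t(i)$ is replaced by one fresh uniform sign $\beta$.

The targets form $J=O(\ln n)$ blocks of equal weight, with uniform weights inside each block. We write $\mathbb E_j$ or $\mathbb E_\xi$ for the average over a block. In the *checking blocks*, each target has a reference row $\gamma_j$.

| Block | Index $j$ | Reference output $\langle\gamma_j,z\rangle$ | Interval in a query |
|---|---|---|---|
| Coordinate | a coordinate of $z$ | that coordinate | $[-1,1]$ for $w(x)$; $\{\pi_P\}$ for $p(x_P)$; otherwise $\mathbb R$ |
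| Outside | $\xi\in\{\pm1\}^{k-m}$ | $\langle\xi,z^{\rm out}\rangle/\sqrt{k-m}$ | $[-\mu,\mu]$ |
| Routing $(l,g)$, for $1\le l\le2h$ and $g\in\{I,X_l\}$ | $\xi\in\{\pm1\}^\Omega$ | $\nu_l\langle\xi,\lambda_lgz^{l-1}-z^l\rangle/\sqrt m$ | $\{0\}$ if $g=g_l$; otherwise $\mathbb R$ |
| Sparse $s$, for $s=1,2,4,\dots,m$ | $\xi\in\Xi_s$ | $\langle\xi,w\rangle/\sqrt s$ | $[-\Gamma,\Gamma]$ |
| Gate | $x\ne0$ and $\sigma,\sigma'\in\{\pm1\}$ | $(w(x)+\sigma p(x)+\sigma'p(\omega x))/\sqrt3$ | $\{y:-\tau_x\sigma\sigma'y\le1/\sqrt3\}$ |

Here $\mu=\Gamma\sqrt{(2h+1)m/(k-m)}$, $\lambda_1=q^{-2}$, $\lambda_l=1$ for $l>1$, and $\nu_l=(1+\lambda_l^2)^{-1/2}$. To define $\Xi_s$, fix a partition of $\Omega$ into $s$ equal parts. Then $\Xi_s$ consists of the vectors with one entry $\pm1$ in each part and zeros elsewhere, so that $\mathbb E_\xi\xi\xi^\top=(s/m)I$. In every checking block,

$$\|\gamma_j\|=1,\qquad\mathbb E_j\gamma_j\gamma_j^\top\preceq I/m.\tag{4}$$

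For the reference rows, the four gate intervals at $x$ say exactly that

$$e_1w(x)+e_2p(x)+e_3p(\omega x)\le1\quad\text{for all signs with }e_1e_2e_3=-\tau_x.\tag{5}$$

The last block is the *memory block*. It is indexed by $\xi\in\{\pm1\}^T$, and a query gives it the labels $\{M\xi_t\}$, where $M=q^2(\Gamma+1)$.

A *calibration user* draws $\zeta\in\{\pm1\}^k$ uniformly. It requests $\{\langle\gamma_j,\zeta\rangle\}$ on the checking blocks and $\mathbb R$ on the memory block. An example is a query or a calibration user, each with probability $1/2$.

Given a model and a response $z$ to each user, define two quantities:

- The *violation* $\mathsf V$ is the expected average distance in a block, summed over the checking blocks and over both kinds of user.
- The *gain* is $\mathsf G=M-\mathbb E\,\mathbb E_\xi|\langle u_\xi,z\rangle-M\xi_t|$, computed on the memory block for queries.

With optimal responses, the unscaled risk equals

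$$\frac{M+\mathsf V-\mathsf G}{2J\sqrt k}.\tag{6}$$

Put $A_t=\mathbb E_\xi\xi_tu_\xi$, averaged over the memory block. Bessel's inequality gives $\sum_t\|A_t\|^2\le1$. Since $M-|f-M\xi_t|\le\xi_tf$, a query with index $t$ gains at most $\sqrt k\|A_t\|$. In particular,

$$\mathsf G\le\sqrt{k/T}.\tag{7}$$

**Step 4: A good model.** Let $G_0=q^2\sqrt{m/T}$.

**Lemma B.1.** *Each instance has a model and responses such that, on average over instances, $\mathsf G-\mathsf V\ge(1-o(1/q))G_0$.*

*Proof.* Use the reference rows on the checking blocks, and answer a calibration user with $z=\zeta$.

Answer a query with $z^0=q^2b_t$ and $z^l=g_l\cdots g_1b_t$. Set $p(x_P)=\pi_P$ and $p(\omega x)=\tau_xw(x)p(x)$. This is consistent around each line, by (3) and because $\prod_{x\in P}\chi(x)=1$. Set all other coordinates to zero. Then $\|z\|^2\le(q^4+2h+1)m\le k$. The coordinate, routing and gate intervals are met exactly. Hoeffding's inequality for the outside and sparse blocks gives $\mathsf V=n^{-\omega(1)}$.

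For the memory block, put $\tilde u_\xi=(Tm)^{-1/2}\sum_t\xi_tb_t$ in register $z^0$, and let $u_\xi=\tilde u_\xi/\max\{1,\|\tilde u_\xi\|\}$. We use the inequality

$$M-|f-M\xi_t|\ge\xi_tf-2(|f|-M)_+.$$

Over the random instance, $\langle\tilde u_\xi,b_t\rangle$ equals $\xi_t\sqrt{m/T}$ plus a sum of independent weighted signs with variance at most 1. So the last term has expectation $n^{-\omega(1)}$.

With the rows $\tilde u_\xi$, the term $\xi_tf$ has mean exactly $G_0$. By Bessel's inequality, replacing $\tilde u_\xi$ with $u_\xi$ changes this mean by at most $G_0(\mathbb E\|u_\xi-\tilde u_\xi\|^2)^{1/2}$. Finally,

$$\mathbb E\|u_\xi-\tilde u_\xi\|^2\le\mathbb E(\|\tilde u_\xi\|^2-1)^2\le2/m\le2/q^3.\qquad∎$$

**Step 5: The learner's model.** The following lemma is proved in Appendix B.4.

**Lemma B.2.** *There is an absolute constant $C_1\ge3$ such that the following holds with $\eta=q^{-C_1}$. For any masks, any model with $k$ controls, and any responses to calibration users and blind queries,*

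$$\mathsf V\le\eta\quad\Longrightarrow\quad\mathsf G\le\Big(1-\frac1{3q}\Big)G_0.$$

Choose $T=\lceil4\eta^{-2}\max\{k,n/|\mathcal I|\}\rceil$. Reveal to the learner all masks, and the triple $(t,i,\beta_t(i))$ behind each query in its sample. The revealed pairs $(t,i)$ form a fraction at most $\eta^2/4$ of all pairs. Conditionally on this information, the sample and the learner's randomness, a new query at an unrevealed pair is distributed as a blind query.

Let $\bar{\mathsf V}$ and $\bar{\mathsf G}$ be the conditional expectations of the violation and gain of the learned model, with optimal responses. If $\bar{\mathsf V}\ge\eta/2$, then (7) gives $\bar{\mathsf G}-\bar{\mathsf V}\le0$.

Otherwise, answer blind queries optimally at unrevealed pairs and with $z=0$ at revealed pairs. The response $z=0$ has violation at most 1 and gain 0, so Lemma B.2 applies. By Cauchy–Schwarz, the revealed pairs contribute at most $(\eta/2)\sqrt{k/T}\le\eta qG_0$ to $\bar{\mathsf G}$. In both cases,

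$$\bar{\mathsf G}-\bar{\mathsf V}\le\Big(1-\frac1{3q}+\eta q\Big)G_0.$$

By (6) and Lemma B.1, the excess risk averaged over instances is at least

$$\frac{G_0}{8qJ\sqrt k}\ge\frac{q^{-O(1)}}{\sqrt T}\ge q^{-O(1)}\min\Big\{\frac1{\sqrt k},\sqrt{\frac kn}\Big\}.$$

Together with the two-point bound, this proves the theorem. ∎

## B.4. Proof of Lemma B.2

**Proof Sketch:** Calibration places the checking rows close to the reference rows. The responses are adaptive and could exploit the remaining error, so we combine the constraints using multipliers that are spread over many directions. This bounds the gain by a correlation with the register $w$, and the parity checks keep that correlation below 1.

Call a quantity *moderate* if it is at most $q^{O(1)}$, and *negligible* if it is at most $q^{O(1)}\eta^{1/16}$. The implied constants do not depend on $C_1$ or $T$. If $|e|\le2\sqrt k$ and $\mathbb E|e|\le\eta$, Hölder's inequality gives

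$$\mathbb E|\alpha e|\le\|\alpha\|_{L_\Gamma}(2\sqrt k)^{1/\Gamma}\eta^{1-1/\Gamma}\le3\sqrt\eta\,\|\alpha\|_{L_\Gamma}.\tag{8}$$

**Step 1: Calibration determines the checking rows.** Let $Z=\mathbb E[z(\zeta)\zeta^\top]$, a $k\times k$ matrix. Bessel's inequality gives $\|Z\|_F^2\le k$. With $e_j=\langle u_j,z(\zeta)\rangle-\langle\gamma_j,\zeta\rangle$, we have

$$Z^\top u_j-\gamma_j=\mathbb E[e_j\zeta].$$

Pair this vector with its own unit direction, and apply (8) and Khintchine's inequality. In every checking block,

$$\mathbb E_j\|Z^\top u_j-\gamma_j\|\le\eta_1:=3\sqrt{\Gamma\eta}.\tag{9}$$

Let $U_0$ be the matrix of rows of the coordinate block. Then (9) gives $\|U_0Z-I\|_*\le\eta_1k$, and so

$$\|U_0-Z^\top\|_F^2\le2k-2\operatorname{tr}(U_0Z)\le2\eta_1k.$$

It follows that

$$\|Z^\top Z-I\|_*\le\eta_1k+\|Z^\top-U_0\|_F\|Z\|_F\le3\sqrt{\eta_1}\,k.$$

Let $O$ be an orthogonal polar factor of $Z$. Since $(\sigma-1)^2\le|\sigma^2-1|$ for $\sigma\ge0$, we get $\|Z-O\|_F^2\le3\sqrt{\eta_1}\,k$. By (4) and (9),

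$$\mathbb E_j\|u_j-O\gamma_j\|^2\le2-2\mathbb E_j\langle u_j,O\gamma_j\rangle\le2\eta_1+2\big(3\sqrt{\eta_1}\,k/m\big)^{1/2}=:\eta_2.$$

The number $\sqrt{\eta_2}$ is negligible. Rotating all rows and responses, we may assume $O=I$. This is where the limit of $k$ controls is used: $O$ is onto, so the model has no directions beyond the reference coordinates.

**Step 2: Transferring inequalities to the reference rows.** From now on $\mathbb E$ refers to the blind query. Multipliers $\alpha_j$ on a checking block, which may depend on the query, are *admissible* if:

- (a) their $L_\Gamma$ norm over the query and $j$ is moderate;
- (b) $\mathbb E(\mathbb E_j\alpha_j\phi_j)^2\le q^{O(1)}k^{-1}\mathbb E_j\phi_j^2$ for every deterministic $\phi$.

For admissible multipliers,

$$\mathbb E\,\mathbb E_j\alpha_j\langle\gamma_j,z\rangle\le\mathbb E\,\mathbb E_j\sup_{y\in Y_j}\alpha_jy+\text{negligible}.\tag{10}$$

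Indeed, (10) holds with $u_j$ in place of $\gamma_j$, by (a) and (8). The replacement costs at most $\sqrt k\,\mathbb E\|\mathbb E_j\alpha_j(\gamma_j-u_j)\|$. Applying (b) to each coordinate bounds this by $q^{O(1)}\sqrt{\eta_2}$.

We will use the following criterion. Suppose that $\mathbb E_\xi\xi\xi^\top=I$ and that $v$ is a random vector with $\mathbb Evv^\top\preceq q^{O(1)}I$. Then $\alpha_\xi=\langle\xi,v\rangle/\sqrt m$ satisfies (b), by Bessel's inequality. If $\xi$ is a uniform sign vector and $\|v\|/\sqrt m$ is always moderate, then (a) also holds, by Khintchine's inequality.

**Step 3: Linearizing the gain.** Let $A$ be the $T\times k$ matrix with rows $A_t$, so that $\|A\|_F\le1$. Let $I-Q$ project onto its left singular vectors with singular value above $q^2/\sqrt m$. There are at most $m/q^4$ of them. Hence $\theta_t=\|(I-Q)\mathbf e_t\|$ satisfies $\mathbb E\theta_t\le q^{-2}\sqrt{m/T}$, where $\mathbf e_t$ is the $t$-th basis vector. Define

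$$a_t=\frac{\sqrt{Tm}\,A^\top Q\mathbf e_t}{1+\Gamma\theta_t}.$$

Then

$$\mathbb E\|a_t\|^2\le m,\qquad\mathbb Ea_ta_t^\top\preceq mA^\top QA\preceq q^4I.\tag{11}$$

On the memory block, put $\alpha_\xi=\langle Q\mathbf e_t,\xi\rangle/(1+\Gamma\theta_t)$. By Hoeffding's inequality, $|\alpha_\xi|\le1$ outside a fraction $n^{-\omega(1)}$ of the block. Also, $|\alpha_\xi|\le\sqrt T$ always. Therefore

$$\begin{aligned}\mathbb E_\xi|M\xi_t-\langle u_\xi,z\rangle|&\ge\mathbb E_\xi\alpha_\xi\big(M\xi_t-\langle u_\xi,z\rangle\big)-n^{-\omega(1)}\\&=M\frac{1-\theta_t^2}{1+\Gamma\theta_t}-\frac{\langle a_t,z\rangle}{\sqrt{Tm}}-n^{-\omega(1)}.\end{aligned}$$

The first fraction is at least $1-(\Gamma+1)\theta_t$, and $M(\Gamma+1)\mathbb E\theta_t\le(\Gamma+1)^2q^{-2}G_0$. Thus

$$\frac{\mathsf G}{G_0}\le\frac{\mathbb E\langle a_t,z\rangle}{q^2m}+o(1/q).\tag{12}$$

Replace $a_t$ by zero whenever $\|a_t\|>q^3\sqrt m$. By (11), this changes the right side of (12) by at most $q^{-5}\sqrt{k/m}\le q^{-2}$. So (11) and (12) remain valid, and now $\|a_t\|\le q^3\sqrt m$ for all $t$.

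**Step 4: Moving to the last register.** On the outside block use $\alpha_\xi=\sqrt{k-m}\,\langle\xi,a_t^{\rm out}\rangle/m$. These multipliers are admissible by the criterion of Step 2, and (10) gives

$$\mathbb E\langle a_t^{\rm out},z^{\rm out}\rangle/m\le\Gamma\sqrt{2h+1}+\text{negligible}.$$

Let $v_0=a_t^0$ be the part of $a_t$ in register $z^0$, and let $v_l=g_lv_{l-1}$. The operators $g_l$ are orthogonal and independent of $t$, so $\mathbb Ev_lv_l^\top\preceq q^4I$. On routing block $(l,g)$ use the admissible multipliers $\mathbf 1\{g=g_l\}\langle\xi,v_l\rangle/(\nu_l\sqrt m)$. Summing (10) over $g$ gives

$$\lambda_l\,\mathbb E\langle v_{l-1},z^{l-1}\rangle/m\le\mathbb E\langle v_l,z^l\rangle/m+\text{negligible}.$$

Write $v=v_{2h}$, so that $v(x)=\chi(x)a_t^0(i+x)$. Chaining these inequalities with (12),

$$\mathsf G/G_0\le\mathbb E\langle v,w\rangle/m+o(1/q)+\text{negligible}.\tag{13}$$

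**Step 5: Large entries contribute little.** For $s=1,2,4,\dots,m$, let $v^{(s)}$ keep the entries of $v$ with absolute value in $(q^3\sqrt s,\,q^3\sqrt{2s}]$. Let $\bar v$ keep those with absolute value at most $q^3$. Then $v=\bar v+\sum_sv^{(s)}$.

On sparse block $s$ use $\alpha_\xi=\langle\xi,v^{(s)}\rangle/\sqrt s$. Given the query, this is a sum of independent centered terms bounded by $\sqrt2q^3$, with total variance at most $q^6$. Bernstein's inequality gives (a).

Averaging over $\chi$ makes $\mathbb Ev^{(s)}v^{(s)\top}$ diagonal, and its entries are at most $q^4$ by (11). The criterion of Step 2, applied to $\sqrt{m/s}\,\xi$, gives (b). Moreover,

$$\mathbb E_\xi|\alpha_\xi|\le\frac{\sqrt s}m\|v^{(s)}\|_1\le\frac{\|v^{(s)}\|^2}{q^3m}.$$

Summing (10) over $s$, we obtain

$$\mathbb E\langle v-\bar v,w\rangle/m\le\Gamma q^{-3}+\text{negligible}.\tag{14}$$

**Step 6: The parity checks.** Let $\epsilon(x)=\chi(x)\operatorname{sign}a_t^0(i+x)$, with $\operatorname{sign}0=1$. Call a line $P$ *wrong* if $\prod_{x\in P}\epsilon(x)\ne\prod_{x\in P}\tau_x$. This event depends only on $(t,i,\beta)$, and it has probability $1/2$ given $(t,i)$. Put $\kappa_P=\min_{x\in P}|\bar v(x)|$ on wrong lines and $\kappa_P=0$ on the others.

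On a wrong line, write $x_l=\omega^{l-1}x_P$ for $1\le l\le q$, so that $x_q=x_1$. Define signs $p_1^*=\pi_P$ and $p_{l+1}^*=\tau_{x_l}\epsilon(x_l)p_l^*$. Then $p_q^*=-\pi_P$. By (5), the gate intervals include the constraints

$$\epsilon(x_l)w(x_l)+p_l^*\,p(x_l)-p_{l+1}^*\,p(x_{l+1})\le1\qquad(1\le l<q).\tag{15}$$

Form the following nonnegative combination of constraints requested by the query:

- each constraint (15), with weight $\kappa_P$;
- each constraint $-\pi_P\,p(x_P)\le-1$, with weight $2\kappa_P$;
- each constraint $\epsilon(x)w(x)\le1$, with weight $|\bar v(x)|-\kappa_P$ for $x\in P$, and weight $|\bar v(0)|$ for $x=0$.

All terms in $p$ cancel. The left sides add up to $\langle\bar v,w\rangle$, and the right sides add up to $\|\bar v\|_1-2\sum_P\kappa_P$.

Divide this combination by $m$, and write it through multipliers on the gate and coordinate blocks. Their absolute values are moderate, so (a) holds.

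For (b), condition on $(t,i,\beta,\chi)$. The multipliers belonging to different lines are then independent. On a wrong line, each pair $(p_l^*,p_{l+1}^*)$ is uniform. Hence each gate multiplier at $x$ has conditional mean equal to a fixed multiple of $\kappa_P\epsilon(x)$. The multiplier of $p(x_P)$ has conditional mean zero. The multiplier of $w(x)$ is $\chi(x)$ times a function of $(t,i,\beta)$.

Since $\mathbb E\chi(x)\chi(x')=0$ for $x\ne x'$, the matrix $\mathbb E\alpha\alpha^\top$ is block diagonal, with one block for each line and one for the origin. These blocks have size $O(q)$ and moderate entries, so the operator norm is moderate. The gate and coordinate blocks each have at least $m$ targets, and (b) follows.

Apply (10) and average over $\beta$:

$$\frac{\mathbb E\langle\bar v,w\rangle}m\le\frac1m\,\mathbb E\Big[\|\bar v\|_1-\sum_P\min_{x\in P}|\bar v(x)|\Big]+\text{negligible}.$$

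The bracket is a sum of at most $m(1-1/q)$ of the numbers $|\bar v(x)|$. By Cauchy–Schwarz and (11), the first term on the right is at most $\sqrt{1-1/q}\le1-1/(2q)$. Combining this with (13) and (14),

$$\frac{\mathsf G}{G_0}\le1-\frac1{2q}+o(1/q)+q^{O(1)}\eta^{1/16}.$$

For a sufficiently large absolute constant $C_1$ and large $n$, this is at most $1-1/(3q)$. ∎
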